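# Covering Tree Problems with Listed Routes: Exact Solution in Planar and Apex-Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximal Indirect Covering Tree problem asks for a subtree of a given tree that balances cost against the demand lying near it. Known efficient methods require demand to travel along the given tree. Here it may use a larger network, and cover may depend arbitrarily on distance. The weighted problem is solved exactly in $O(n^5)$ time for an anchored subtree of a given tree in a planar network. Whenever the network excludes a fixed apex graph as a minor, there are a polynomial algorithm and a linear programming formulation of polynomial size, even if the given tree is replaced by an explicit list of permitted routes. On every other minor-closed class the problem is NP-hard and has no such formulation. For a given tree in a planar network, the worst-case number of extreme efficient points is $n^{\Theta(\log n)}$.

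**Key Words:** location, tree covering, planar networks, graph minors, efficient frontier.

**AMS subject classification:** 90B80, 90C27, 90C35, 05C83.

## 1 Introduction

The covering tree problems of Hutson and ReVelle (1989, 1993) model the choice of which parts of a proposed tree of roads or railway lines to build. Church and Current (1993) and Boffey (1998) gave algorithms working directly on the tree, and Boffey allowed cover to be attenuated by distance. Kim et al. (1996) solved the indirect problem in $O(n\log^2 n)$ time, and Spoerhase (2010) in $O(n\log n)$ time. Tamir (1998) gave approximation schemes for tree-shaped facilities under a budget.

In all of these algorithms, distance to the facility is measured along the proposed tree. Yet logs are hauled across country, and passengers reach a railway through the streets. Once this is allowed, the nodes able to cover a demand point may lie on many different branches. The unique 'out arc' on which Boffey's method depends then no longer exists.

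Boffey asked why the underlying network should be a tree, and showed that the problem is NP-hard when any subtree of a general network may be built. That argument concerns the freedom to build. It leaves open the effect of the freedom to travel, which is our subject.

With an arbitrary travel network, the problem contains the group Steiner problem on trees, which is hard even to approximate (Halperin and Krauthgamer, 2003). In planar networks, covering by point facilities is NP-hard, and work has centred on approximation (Pilipczuk et al., 2018; Browne and Chang, 2026). Bateni et al. (2016) approximate planar group Steiner trees whose groups lie on faces. The closest exact result is that of Marx and Pilipczuk (2015), who select $p$ facilities from an explicit list in $n^{O(\sqrt p)}$ time by guessing separators in the Voronoi diagram of the solution. This gives no polynomial bound here, as a tree may have exponentially many subtrees. We use their idea of guessing a separator along which distances to the solution are known. The new point is that, for a connected facility, a bounded number of guesses suffices however large the facility is.

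Let $N=(V,E)$ be a connected undirected network with $n\ge2$ nodes. Arc $ij$ has a *length* $\ell_{ij}>0$ and a *cost* $b_{ij}\ge0$, and $d$ denotes distance in $N$ relative to the lengths. Node $i$ has a *population* $c_i\ge0$ and an *attenuation function* $h_i\ge0$, given by its values at the distances $d(i,j)$. It need not be monotonic. Ordinary indirect cover with service distance $S$ has $h_i(\delta)=1$ for $\delta\le S$ and $h_i(\delta)=0$ otherwise.

We are also given a list $\mathcal R$ of $m$ *routes*. A route is a simple path of $N$ with a specified first node, and every initial segment of a route is a route. A rooted subtree $T$ of $N$ is *admissible* if the path in $T$ from the root to each of its nodes is a route. For $0\le w\le1$ the problem is

$$\text{CT}(w):\qquad \text{maximize}\quad w\sum_{i\in V}c_i\,h_i(d(i,T))-(1-w)\sum_{ij\in E(T)}b_{ij}$$

over admissible $T$. The two sums are the *cover* and the *cost* of $T$.

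If $\mathcal R$ consists of the paths from an anchor node $\mathcal A$ in a given tree $T_0\subseteq N$, we obtain the *anchored* problem, with $m\le n$. Taking all paths of $T_0$ gives the *floating* problem. When $N=T_0$, these are the classical problems. The routes need not, however, lie in one tree. For example, fix a cheapest path between each pair of nodes, and permit every simple path made of at most $q$ of these, with its initial segments. Then $m\le n^{q+2}$, and the layout of the tree is itself being optimized.

Let $Q$ be the convex hull of the vectors $(x,y)$ of admissible trees, where $x_{ij}$ indicates whether $ij\in E(T)$ and $y_i=h_i(d(i,T))$. A *compact formulation* is a linear system, with size polynomial in $n$ and $m$, whose solution set has $Q$ as a linear image. It thus has no integrality gap.

A graph is an *apex graph* if deleting at most one node makes it planar. A class of graphs is *minor-closed* if it is closed under deletion of nodes and arcs and contraction of arcs. We prove the following dichotomy for such classes.

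* If the class omits some apex graph, CT$(w)$ is solvable in polynomial time and has a compact formulation (Theorem 4.1). This includes networks on any fixed surface. For planar networks, $O(n^2m^3)$ time suffices (Theorem 4.2).
* Otherwise, even the anchored problem is NP-hard and has no compact formulation (Theorem 6.2).

Times count arithmetic operations. Section 2 restates CT$(w)$ in terms of labels, section 3 gives the algorithm, and section 4 identifies networks on which it works. Section 5 treats the efficient frontier. Section 6 deals with Euclidean distance and with hardness.

## 2 Labels

Each possible root can be tried in turn. We therefore fix the root $\mathcal A$ and discard routes starting elsewhere. For distinct nodes $i,x$, fix a neighbour $j=\mathit{next}(i,x)$ of $i$ with $d(i,x)=\ell_{ij}+d(j,x)$.

**Definition 2.1.** A *label* at node $i$ is a pair $\alpha=(i,R)$ with $R\in\mathcal R$. Let $x$ be the last node of $R$ and put $\delta(\alpha)=d(i,x)$. The *successor* of $\alpha$ is

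* $(\mathit{next}(i,x),R)$, if $i\ne x$;
* $(j,R')$, if $i=x\ne\mathcal A$, where $R'$ is $R$ without its last node and $j$ is the last node of $R'$.

The label $(\mathcal A,(\mathcal A))$ has no successor. The *chain* of a label consists of that label and its repeated successors.

The label $(i,R)$ asserts that $i$ is served at the end of $R$ and that $R$ is built. Its chain follows the journey from $i$ to the facility and then along the facility to $\mathcal A$. Thus one label, out of only $nm$, describes a whole path of the solution.

**Definition 2.2.** A set of labels is *consistent* if

(1) it contains the successor of each member that has one;

(2) it has at most one label at each node;

(3) $|\delta(\alpha)-\delta(\beta)|\le\ell_{ij}$ whenever it has labels $\alpha,\beta$ at the ends of an arc $ij$.

A *labelling* is a consistent set with a label at every node.

Every chain ends at $(\mathcal A,(\mathcal A))$. So the arcs joining the labels of a labelling to their successors form a spanning tree $Y$ of $N$ rooted at $\mathcal A$.

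**Lemma 2.1.** *In any labelling, the nodes with $\delta=0$ span an admissible subtree $T$ of $Y$, and the label at each node $i$ has $\delta=d(i,T)$. Every admissible tree arises in this way.*

*Proof.* A label $(i,R)$ has $\delta=0$ exactly when $R$ ends at $i$. Its chain then runs back along $R$ through labels with $\delta=0$. Hence these nodes span an admissible tree $T$. The chain of any label $(i,R)$ contains $(x,R)$, where $x$ is the last node of $R$. Thus $x\in T$ and $\delta(i,R)\ge d(i,T)$. Summing (3) along a shortest path from $i$ to $T$ gives the opposite inequality.

Conversely, let $T$ be admissible. Number the nodes, and let $x(i)$ be the lowest numbered of the nodes of $T$ nearest to $i$. Label $i$ with the path in $T$ from $\mathcal A$ to $x(i)$. Conditions (2) and (3) hold, as does (1) at nodes of $T$. For $i\notin T$, put $x=x(i)$ and $j=\mathit{next}(i,x)$. Since $d(j,T)\ge d(i,T)-\ell_{ij}=d(j,x)$, node $x$ is nearest to $j$. Any node $x'$ of $T$ nearest to $j$ has $d(i,x')\le\ell_{ij}+d(j,x)=d(i,T)$, and so is also nearest to $i$. Therefore $x(j)=x$, which proves (1). ∎

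Give the label $\alpha=(i,R)$ the *value*

$$v(\alpha)=w\,c_ih_i(\delta(\alpha))-(1-w)\,b(\alpha),$$

where $b(\alpha)$ is the cost of the last arc of $R$ if $R$ ends at $i\ne\mathcal A$, and is zero otherwise. By Lemma 2.1, CT$(w)$ asks for a labelling of greatest total value.

For a set $A$ of labels, let $\langle A\rangle$ be the union of their chains, and let $V(A)$ be the set of nodes at which $\langle A\rangle$ has labels.

**Definition 2.3.** A *region* is a pair $(A,C)$ such that $\langle A\rangle$ is consistent, $C\subseteq V\setminus V(A)$, and every arc leaving $C$ ends in $V(A)$. A *completion* of it is a set $\Gamma$ consisting of one label at each node of $C$, such that $\langle A\rangle\cup\Gamma$ is consistent.

The labellings are the completions of $(\emptyset,V)$.

**Lemma 2.2.** *Let $(A,C)$ be a region, and let $B$ be a set of labels at nodes of $C\cup V(A)$ with $\langle A\cup B\rangle$ consistent. Let $C_1,\dots,C_s$ partition $C\setminus V(B)$. Suppose that each $(A_j,C_j)$ is a region with $A_j\subseteq\langle A\cup B\rangle$ and with a completion $\Gamma_j$. Then*

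$$(\langle B\rangle\setminus\langle A\rangle)\cup\Gamma_1\cup\dots\cup\Gamma_s$$

*is a completion of $(A,C)$.*

*Proof.* A chain can leave $C$ only by entering $V(A)$. Once a chain from $B$ reaches $V(A)$, conditions (2) and (1) place the rest of it in $\langle A\rangle$. So the labels of $\langle B\rangle\setminus\langle A\rangle$ lie exactly at the nodes of $C\cap V(B)$, and the displayed set consists of one label at each node of $C$.

The successor of a label in $\Gamma_j$ lies in $\Gamma_j\cup\langle A_j\rangle$, which gives (1). An arc with an end in $C_j$ has both its labels in $\Gamma_j\cup\langle A_j\rangle$. Any other arc with both ends labelled has both labels in $\langle A\cup B\rangle$. This gives (3). ∎

## 3 An Algorithm for CT$(w)$

In a rooted tree $Y$, the *root path* of a node is the path joining it to the root. Write $Y[B]$ for the set of nodes on the root paths of the nodes in $B$.

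**Definition 3.1.** $N$ is *$k$-separable* if, for every rooted spanning tree $Y$ and every $W\subseteq V$, there is a set $B$ of at most $k$ nodes such that each component of $N-Y[B]$ contains at most $|W|/2$ nodes of $W$.

The tree $Y$ of an optimal labelling is unknown, but any $k$ of its root paths are determined by $k$ labels. The algorithm tries all possibilities.

**Algorithm** {Input: a $k$-separable network and the routes from $\mathcal A$.}

*Step 1 (Setup).* Compute the successors and values of all labels. List the regions $(A,C)$ with $|A|\le4k$ and $C$ nonempty and connected. Apply steps 2 and 3 to them in order of increasing $|C|$.

*Step 2 (Splitting).* List the sets $B$ of at most $2k$ labels at nodes of $C$ such that $\langle A\cup B\rangle$ is consistent and each component $C'$ of $C\setminus V(B)$ has $|C'|\le|C|/2$.

*Step 3 (Evaluation).* Set

$$\varphi(A,C)=\max_B\Big\{v(\langle B\rangle\setminus\langle A\rangle)+\sum_{C'}\max_{A'}\varphi(A',C')\Big\}.\tag{4}$$

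The inner maximum is over listed regions $(A',C')$ with $A'\subseteq\langle A\cup B\rangle$. An empty maximum is $-\infty$.

*Step 4 (Termination).* Trace back the choices attaining $\varphi(\emptyset,V)$.

A *run* from $(A,C)$ consists of a choice of $B$, a choice of $A'$ for each $C'$, and a run from each $(A',C')$. Its *output* is the union of all the sets $\langle B\rangle\setminus\langle A\rangle$ that occur. Thus $\varphi(A,C)$ is the greatest value of an output.

**Theorem 3.1.** *If $N$ is $k$-separable, the outputs of the runs from $(\emptyset,V)$ are exactly the labellings. The algorithm therefore solves CT$(w)$, and it takes $(nm)^{O(k)}$ time.*

*Proof.* By Lemma 2.2 and induction, the output of a run from $(A,C)$ is a completion of $(A,C)$.

For the converse, fix a labelling $\Lambda$ with tree $Y$. Identify each label of $\Lambda$ with its node, so that $V(A)=Y[A]$ for $A\subseteq\Lambda$. We show by induction on $|C|$ that every listed region $(A,C)$ with $A\subseteq\Lambda$ has a run whose output is the part of $\Lambda$ in $C$.

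Apply Definition 3.1 with $W=A$ and with $W=C$. This gives a set $B_0$ of at most $2k$ nodes such that each component of $N-Y[B_0]$ contains at most half of $A$ and at most half of $C$.

The set $Y[A]$ is closed under taking ancestors. A downward path of $Y$ starting in $C$ therefore avoids $Y[A]$ and stays in $C$. Hence the root path of a node outside $C$ avoids $C$. It follows that $B=B_0\cap C$ satisfies $Y[B]\cap C=Y[B_0]\cap C$, so $B$ is listed in step 2.

If $B_0\setminus C$ is nonempty, then $C\ne V$ and so $A\ne\emptyset$. For each $z\in B_0\setminus C$, let $z'$ be the first node of $Y[A]$ on the path from $z$ to the root. Now let $C'$ be a component of $C\setminus Y[B]$, and let $D$ be the component of $N-Y[B_0]$ containing it. Put

$$A'=(A\cap D)\cup B\cup\{z':z\in B_0\setminus C\}.$$

Then $|A'|\le2k+2k$. Also $Y[A']\subseteq Y[A\cup B]$, so $Y[A']$ avoids $C'$.

It remains to show that every neighbour $u\notin C'$ of $C'$ lies in $Y[A']$. This is clear if $u\in Y[B]$. Otherwise $u\in Y[A]$, and there are two cases.

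1. Suppose $u\in Y[B_0]$. Then $u$ is on the root path of some $z\in B_0\setminus C$. Being in $Y[A]$, it is on the root path of $z'$.
2. Suppose $u\notin Y[B_0]$. Then $u\in D$. Take $a\in A$ whose root path contains $u$. The downward path from $u$ to $a$ avoids $Y[B_0]$, so $a\in A\cap D$.

Thus $(A',C')$ is a listed region allowed in (4), and induction supplies the rest of the run.

There are at most $n(nm+1)^{4k}$ listed regions. Each has at most $(nm+1)^{2k}$ choices of $B$, and each component has at most $(n+1)^{4k}$ choices of $A'$. The time bound follows. ∎

Recursions of this kind yield linear programs, as was shown by Martin et al. (1990).

**Corollary 3.1.** *For fixed $k$, the polytope $Q$ of a $k$-separable network has a compact formulation.*

*Proof.* Add a final maximization over the root, and delete all choices of value $-\infty$. The deleted choices do not depend on $v$. Introduce a variable for each remaining maximum, and require it to be at least each of its alternatives. The least feasible value of the final variable is the greatest value of a labelling.

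This linear program has size $(nm)^{O(k)}$, and $v$ appears linearly and only on its right-hand side. Its dual has the form

$$\max\{v^{\mathsf T}Mz: Dz=e,\ z\ge0\},$$

with $M,D,e$ independent of $v$. The description of the outputs in Theorem 3.1 does not involve $v$, so the dual gives the greatest value of a labelling for every real vector $v$. Hence $\{Mz:Dz=e,\ z\ge0\}$ is the convex hull of the incidence vectors of labellings. By Lemma 2.1, $(x,y)$ is a linear function of that incidence vector. ∎

## 4 Apex-Minor-Free and Planar Networks

Separators made of root paths go back to Lipton and Tarjan (1979). The next lemma adapts arguments given for shortest path trees and breadth-first trees by Abraham and Gavoille (2006) and Dujmović et al. (2017). We include a proof because it is needed for arbitrary spanning trees.

A *tree decomposition* of a graph is a family of node sets, called *bags*, indexed by a tree. The ends of each arc lie in a common bag, and the bags containing any given node form a nonempty subtree. Two standard facts will be used. Every clique lies in a bag. Also, for every node set $W$, deleting some bag leaves at most $|W|/2$ nodes of $W$ in each component (see Dujmović et al., 2017, Lemma 1).

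We also use the apex case of Theorem 12 of Dvořák and Thomas (2014). For each apex graph $H$ there is an integer $t$ with the following property. Every graph $N$ with no $H$ minor has a tree decomposition in which each bag $X$ carries a graph $G$, its *piece*. The piece contains the arcs of $N$ within $X$, and the intersection of $X$ with each adjacent bag is a clique of $G$. Moreover, for some set $Z$ of at most $t$ nodes, $G-Z=G_0\cup G_1\cup\dots\cup G_s$ with $s\le t$, where:

* $G_0$ is embedded in a surface of Euler genus at most $t$.
* The *vortices* $G_1,\dots,G_s$ are disjoint. Each meets $G_0$ in a sequence of *boundary nodes*, placed in order around its own disc. The discs are disjoint and otherwise avoid $G_0$.
* Each vortex has a tree decomposition indexed by the path of its boundary nodes. The bag of a boundary node contains that node and has size at most $t$.
* All neighbours of nodes of $Z$ lie in $Z$ or in the vortices.

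**Lemma 4.1.** *For every apex graph $H$ there is a $k$ such that every connected network with no $H$ minor is $k$-separable.*

*Proof.* Fix a rooted spanning tree $Y$. It suffices to find a tree decomposition in which each bag is covered by a bounded number of root paths. We do this for three successively larger classes.

*Surfaces.* Let the graph have a 2-cell embedding of Euler genus $g$. Place a new node in each face, join it to every corner, and add it to $Y$ as a leaf. All faces are now triangles. The faces, joined across arcs not in $Y$, form a connected dual graph. Choose a spanning tree $D$ of it. By Euler's formula, exactly $g$ arcs are used by neither $Y$ nor $D$. Let $F$ be the set of their ends, and give the face with corners $u,v,z$ the bag $Y[F\cup\{u,v,z\}]$.

The root and the nodes of $Y[F]$ lie in all bags. Any other node $u$ lies in the bags of the faces touching the subtree below and including $u$. A walk closely around this subtree visits all those faces. It crosses the parent arc of $u$ once, and otherwise crosses only arcs used by $D$. So these faces are connected in $D$, and we have a tree decomposition. After the new nodes are deleted, each bag is covered by $2g+3$ root paths.

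*Pieces.* Let the graph be a piece $G$, with $Y$ rooted at $r$. Let $U$ consist of the boundary nodes, together with $r$ if $r\in G_0$. A node of $G_0-U$ has all its arcs in $G_0$, including its parent arc.

Form $G^+$ from $G_0$ by joining consecutive boundary nodes of each vortex and adding a node $z$ adjacent to all of $U$. Its Euler genus is at most $3t+2$. Indeed, we may put a hub in each disc, join $z$ to the hubs and if necessary to $r$ using at most $t+1$ handles, and contract the hubs into $z$.

Make $z$ the parent of the nodes of $U$, and retain the other parents. This gives a spanning tree of $G^+$. Apart from $z$, each of its root paths is part of a root path of $Y$ and contains at most one node of $U$.

Take the decomposition of $G^+$ found above. Delete $z$, replace each boundary node by its vortex bag, and add $Z$ to every bag. The result is a tree decomposition of $G$, because the boundary nodes whose vortex bags contain a given node form a path in $G^+$. With $k_0=2(3t+2)+3$, each bag is covered by $k_0$ root paths of $Y$ and at most $k_0t+t$ further nodes. Each further node lies on its own root path.

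*The general case.* Consider a piece on $X$. Give each node of $X$ as parent its nearest proper $Y$-ancestor in $X$, if there is one. The two are adjacent in the piece, since the neighbours of any component of $N-X$ lie in the intersection of $X$ with a single adjacent bag.

If the root of $Y$ lies in $X$, it is the only node without a parent. Otherwise all nodes without a parent are neighbours of the component of $N-X$ containing the root, so they form a clique. Make one of them, $r$, the parent of the rest. In either case we have a spanning tree of the piece, each of whose root paths is covered by at most two root paths of $Y$.

Decompose each piece as above. For each pair of adjacent pieces, join two bags containing their common clique. This gives the required decomposition of $N$. ∎

Theorem 3.1, Corollary 3.1 and Lemma 4.1 give our main result.

**Theorem 4.1.** *Fix an apex graph $H$. On networks with no $H$ minor, CT$(w)$ can be solved in time polynomial in $n$ and the number $m$ of routes, for arbitrary attenuation functions. The polytope $Q$ has a compact formulation.*

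The algorithm needs only the number $k$, and never computes an embedding or a decomposition. For planar networks an embedding leads to a much smaller exponent.

**Theorem 4.2.** *On planar networks CT$(w)$ can be solved in $O(n^2m^3)$ time. In particular, the anchored problem on a given tree takes $O(n^5)$ time.*

*Proof.* Add two nodes $s,t$ of zero population, joined to $\mathcal A$ by arcs of unit length. Embed the network inside a triangle $\mathcal Ast$ and triangulate it. Give $st$ and the triangulating arcs a length exceeding the sum of all other lengths. The problem is unchanged.

Consider labels $\alpha,\beta$ at the ends of an arc $ij$, with $\langle\alpha,\beta\rangle$ consistent. If one is the successor of the other, put $\Delta(\alpha,\beta)=C(\alpha,\beta)=\emptyset$ and $\psi(\alpha,\beta)=0$. Otherwise $ij$ closes a cycle in the tree formed by the two chains. Let $\Delta(\alpha,\beta)$ be the set of faces inside this cycle, and $C(\alpha,\beta)$ the set of nodes strictly inside it. Any part of the two chains off the cycle is a path leading to $\mathcal A$, and so lies outside. Thus $(\{\alpha,\beta\},C(\alpha,\beta))$ is a region.

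Let $ijz$ be the face of $\Delta(\alpha,\beta)$ on the arc $ij$. Let $\gamma$ be a label at $z$ with $\langle\alpha,\beta,\gamma\rangle$ consistent. The chain of $\gamma$ stays inside the cycle until it meets it. So the cycles of the pairs $\alpha,\gamma$ and $\gamma,\beta$, where they exist, lie on or inside that of $\alpha,\beta$. Neither uses $ij$, so neither encloses the face $ijz$.

Modulo 2, the three cycles sum to the triangle $ijz$. Hence $\Delta(\alpha,\gamma)$ and $\Delta(\gamma,\beta)$ partition $\Delta(\alpha,\beta)\setminus\{ijz\}$. Consequently $C(\alpha,\gamma)$ and $C(\gamma,\beta)$ partition $C(\alpha,\beta)\setminus V(\{\gamma\})$. By induction on $|\Delta(\alpha,\beta)|$ we may define

$$\psi(\alpha,\beta)=\max_\gamma\big\{v(\langle\gamma\rangle\setminus\langle\alpha,\beta\rangle)+\psi(\alpha,\gamma)+\psi(\gamma,\beta)\big\}.$$

By Lemma 2.2, every finite alternative is the value of a completion. Conversely, any completion determines a choice of $\gamma$ and completions of the two smaller regions. So $\psi(\alpha,\beta)$ is the greatest value of a completion.

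Every labelling constructed in Lemma 2.1 contains $\sigma=(s,(\mathcal A))$ and $\tau=(t,(\mathcal A))$, whose cycle is the outer triangle. The optimum is therefore $v(\mathcal A,(\mathcal A))+\psi(\sigma,\tau)$.

There are $O(nm^2)$ pairs, each with at most $m$ choices of $\gamma$, and each choice is checked and valued in $O(n)$ time. Trying all roots preserves the bound, since their lists of routes are disjoint. ∎

## 5 The Efficient Frontier

Weighting finds only those efficient solutions that lie on the convex hull in objective space. The others are obtained by imposing a budget. That problem contains the knapsack problem even when $N$ is a star.

**Theorem 5.1.** *Fix an apex graph $H$, and consider admissible trees in a network with no $H$ minor. Let $f(\beta)$ be the greatest cover attainable at cost at most $\beta$.*

*(1) For integer costs, $f(0),\dots,f(\beta)$ can be found in time polynomial in $n$, $m$ and $\beta$.*

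*(2) For $\beta,\varepsilon>0$, one can find a tree of cost at most $(1+\varepsilon)\beta$ and cover at least $f(\beta)$. One can also find a tree of cost at most $\beta$ and cover at least $(1-\varepsilon)f(\beta)$. Both take time polynomial in $n$, $m$ and $1/\varepsilon$.*

*Proof.* Suppose each label has a nonnegative integer size. Index $\varphi$ also by the total size of the output, and combine the components in (4) by successive convolutions. By Theorem 3.1, this finds the best labelling of each total size up to a given bound, in time polynomial in $n$, $m$ and that bound. Taking cost as size and cover as value proves (1).

For the first part of (2), round costs down to multiples of $\varepsilon\beta/n$ and maximize cover with rounded cost at most $\beta$.

For the second part, guess the largest term $\gamma=c_ih_i(d(i,T))$ of an optimal tree from at most $n^2$ candidates. The case $\gamma=0$ is trivial. Cap all cover terms at $\gamma$, and round them down to multiples of $\varepsilon\gamma/n$. Minimize cost for each of the $O(n^2/\varepsilon)$ rounded totals, and take the largest total within budget. The cover lost is at most $\varepsilon\gamma\le\varepsilon f(\beta)$. ∎

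The *extreme efficient points* correspond to the linear pieces of the optimal value of CT$(w)$ on $0<w<1$. The weighting method (Cohon, 1978) finds them with a bounded number of solutions of CT$(w)$ per point. Boffey observed that the classical anchored problem has nested optimal subtrees, and so has at most $n$ such points. Travel off the tree changes this considerably.

**Theorem 5.2.** *On networks excluding a fixed apex graph as a minor, there are at most $(nm)^{O(\log n)}$ extreme efficient points. There can be $n^{\Omega(\log n)}$, even for the anchored problem on a given spanning tree of an outerplanar network, with costs equal to lengths and a common service distance.*

*Proof.* The upper bound follows the halving argument of Gusfield (1980). Each $\varphi(A,C)$ is convex and piecewise linear in $w$. A sum or maximum of $q$ such functions, each with at most $P$ pieces, has at most $qP$ pieces. So (4) multiplies the number of pieces by at most $(nm)^{O(k)}$ at each level. By step 2 there are at most $1+\log_2n$ levels.

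For the lower bound we use the graphs constructed by Gajjar and Radhakrishnan (2019). These are acyclic directed graphs on $\nu$ nodes, drawn without crossings and with all arcs running from left to right. Their arc weights are linear in a parameter $\lambda$, and the shortest $s$–$t$ distance $L(\lambda)$ has $\nu^{\Omega(\log\nu)}$ linear pieces. Shift $\lambda$ so that all breakpoints are interior to a compact interval $I\subset(0,\infty)$.

*From paths to monotone sequences.* Delete everything not on an $s$–$t$ path. Subdivide the arcs at the vertical lines through the nodes, giving each weight to the first part of its arc. The arcs now form layers $E_1,\dots,E_r$. Number the nodes on each vertical line $1,2,\dots$ from the top, and let $\mathit{tail}(p)$ and $\mathit{head}(p)$ be the numbers of the ends of arc $p$.

Order all the arcs as follows. Start with $E_1$, from top to bottom. Then, line by line, insert the arcs leaving each node, from top to bottom, directly after the last arc entering it. By planarity, the order on $E_j\cup E_{j+1}$ consists of one block for each node on their common line. Each block has its entering arcs followed by its leaving arcs. Identify arcs with their ranks, and choose $q=2S+1\ge3$ to be the least such odd integer that is at least the number of arcs.

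For $1\le j\le r$ and $1\le p\le q$, define

$$u_{jp}(\lambda)=\begin{cases}\text{weight of }p+M(\mathit{tail}(p)-\mathit{head}(p)),&p\in E_j,\\ M',&\text{otherwise.}\end{cases}$$

Every $s$–$t$ path is a sequence $p_1\le\dots\le p_r$ with $p_j\in E_j$. For any such sequence, the terms in $M$ sum to

$$M\sum_{j<r}\big(\mathit{tail}(p_{j+1})-\mathit{head}(p_j)\big).$$

Each summand is nonnegative, and all vanish exactly when the sequence is a path. So, for $M$ and then $M'$ large enough,

$$L(\lambda)=\min_{p_1\le\dots\le p_r}\ \sum_ju_{jp_j}(\lambda)\qquad(\lambda\in I).\tag{5}$$

*From monotone sequences to covering trees.* Place the *site* $(j,p)$ at position $jq-p+1$ on a path of $rq$ nodes with unit lengths. A set of sites meeting every window of $q$ consecutive positions has at least $r$ members. Those with exactly $r$ members are precisely the sets $\{(j,p_j):1\le j\le r\}$ with $p_1\le\dots\le p_r$.

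For a site $z$ write $u_z=\lambda b_z-a_z$. Adding a common constant to the $a_z$, or to the $b_z$, changes (5) only by a linear function. First make all $a_z$ positive. Then increase the $b_z$ until they exceed $S$ and, throughout $I$, every set of more than $r$ sites has greater total $u$ than every set of $r$ sites.

Join an anchor to each site $z$ by an arc of length $b_z$. Attach to $z$ a leaf of population $a_z$ by an arc of length $S$. These arcs form the spanning tree $T_0$, and the network is outerplanar. Give positions $S+1,\dots,rq-S$ a very large population, and the remaining nodes none. Let costs equal lengths, with service distance $S$.

A leaf is covered exactly when its site is built. A heavily populated position is covered exactly when its window contains a built site. For $\lambda\in I$, a tree maximizing cover minus $\lambda$ times cost therefore meets every window, contains none of the added leaves, and has exactly $r$ sites. By (5), its value is a linear function minus $L(\lambda)$. Putting $\lambda=(1-w)/w$, each piece of $L$ gives a different extreme efficient point. The network has size polynomial in $\nu$. ∎

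## 6 Extensions and Limits

In the logging application it is natural to measure the straight-line distance to the nearest point of a road. This case is also solvable exactly.

**Theorem 6.1.** *Let a tree $T_0$ be drawn in the plane with straight arcs and no crossings. Let demand point $i$ be covered when it lies within Euclidean distance $S_i$ of some point of the chosen subtree. For rational data, the anchored and floating weighted problems can be solved in polynomial time.*

*Proof.* Fix the root. Draw a segment from each demand point to each node of $T_0$, and to the nearest point of each arc. Placing nodes at all endpoints and crossings gives a planar network of polynomial size. In it, the distance from a demand point to a subtree of $T_0$ equals the Euclidean distance.

Charge the cost of each arc of $T_0$ to its part nearest the root. A subtree of the subdivided tree can then be extended to whole arcs at no extra cost and with no loss of cover.

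Choose $\eta>0$ so that no distance from a demand point $i$ to an arc or node of $T_0$ lies in $(S_i,S_i+\eta]$. These distances are square roots of rationals, so polynomially many bits suffice. Round the network lengths down to positive rationals, with total error at most $\eta$. Every covered point remains covered. A point covered after rounding is within $S_i+\eta$ of the extended subtree, and hence within $S_i$. Now apply Theorem 4.2. ∎

We next show that Theorem 4.1 reaches every minor-closed class that it could.

**Theorem 6.2.** *On any class containing all apex graphs, CT$(w)$ is NP-hard and $Q$ has no compact formulation. This holds for the anchored problem on a given spanning tree, with costs equal to lengths and a common service distance.*

*Proof.* Let $P$ be a planar graph with arc set $F$. Subdivide each arc $e$ by a node, also called $e$, giving both halves length 1. Join an anchor $\mathcal A$ to every node by an arc of length 2, and let these arcs form $T_0$. The network is an apex graph. Give the nodes of $F$ population 3 and all others population 0. Take $S=1$ and $w=1/2$.

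Node $e$ is covered exactly when $T$ contains $e$ or one of its ends. Replacing a chosen node $e$ by an end does no harm. Adding an end of an uncovered $e$ gains at least 3 at cost 2. So the greatest value of cover minus cost is $3|F|-2\tau$, where $\tau$ is the size of a minimum vertex cover of $P$. Finding $\tau$ is NP-hard for planar graphs (Garey and Johnson, 1979).

The face of $Q$ on which $y_e=1$ and $x_{\mathcal Ae}=0$ for all $e\in F$ projects onto the vertex cover polytope of $P$. That polytope is affinely equivalent to the stable set polytope. Avis and Tiwary (2015) give planar graphs on $\nu$ nodes whose stable set polytopes need $2^{\Omega(\nu^{1/4})}$ inequalities in every extended formulation. A formulation of $Q$ needs at least as many. ∎

The statement about formulations does not depend on the assumption P $\ne$ NP.

The list of routes cannot simply be dropped either. If every subtree is allowed, Boffey's reduction from the Steiner tree problem applies, and that problem is NP-hard on planar networks (Garey and Johnson, 1979).

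## 7 Conclusion

When the routes that may be built are given, demand need not be confined to a tree for covering tree problems to be tractable. Among minor-closed classes of networks, compact formulations exist exactly when some apex graph is excluded. Unless P = NP, the same condition characterizes polynomial solvability. The efficient frontier can be superpolynomially large in these classes, but it can be traced in polynomial time per extreme point and approximated to any accuracy.

No computational tests have been made, and the exponent in Theorem 4.1 may be large. The planar recursion is simple, and it would be useful to reduce its $O(n^5)$ bound. Approximation of the problem without a list of routes has not been addressed here.

## References

Abraham, I. and C. Gavoille (2006). Object location using path separators. *Proceedings of PODC 2006*, 188–197.

Avis, D. and H. R. Tiwary (2015). On the extension complexity of combinatorial polytopes. *Mathematical Programming* **153**, 95–115.

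Bateni, M., E. D. Demaine, M. Hajiaghayi and D. Marx (2016). A PTAS for planar group Steiner tree via spanner bootstrapping and prize collecting. *Proceedings of STOC 2016*, 570–583.

Boffey, T. B. (1998). Efficient solution methods for covering tree problems. *Top* **6**, 205–221.

Browne, R. and H.-C. Chang (2026). Single-criteria metric $r$-dominating set problem via minor-preserving support. arXiv:2604.00219.

Church, R. L. and J. R. Current (1993). Maximal covering tree problems. *Naval Research Logistics* **40**, 129–142.

Cohon, J. L. (1978). *Multiobjective Programming and Planning*. Academic Press, New York.

Dujmović, V., P. Morin and D. R. Wood (2017). Layered separators in minor-closed graph classes with applications. *Journal of Combinatorial Theory, Series B* **127**, 111–147.

Dvořák, Z. and R. Thomas (2014). List-coloring apex-minor-free graphs. arXiv:1401.1399.

Gajjar, K. and J. Radhakrishnan (2019). Parametric shortest paths in planar graphs. *Proceedings of FOCS 2019*, 876–895.

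Garey, M. R. and D. S. Johnson (1979). *Computers and Intractability: a Guide to the Theory of NP-Completeness*. Freeman, San Francisco.

Gusfield, D. (1980). *Sensitivity Analysis for Combinatorial Optimization*. Ph.D. thesis, University of California, Berkeley.

Halperin, E. and R. Krauthgamer (2003). Polylogarithmic inapproximability. *Proceedings of STOC 2003*, 585–594.

Hutson, V. A. and C. S. ReVelle (1989). Maximal direct covering tree problems. *Transportation Science* **23**, 288–299.

Hutson, V. A. and C. S. ReVelle (1993). Indirect covering tree problems on spanning tree networks. *European Journal of Operational Research* **65**, 20–32.

Kim, T. U., T. J. Lowe, A. Tamir and J. E. Ward (1996). On the location of a tree-shaped facility. *Networks* **28**, 167–175.

Lipton, R. J. and R. E. Tarjan (1979). A separator theorem for planar graphs. *SIAM Journal on Applied Mathematics* **36**, 177–189.

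Martin, R. K., R. L. Rardin and B. A. Campbell (1990). Polyhedral characterization of discrete dynamic programming. *Operations Research* **38**, 127–138.

Marx, D. and M. Pilipczuk (2015). Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. arXiv:1504.05476.

Pilipczuk, M., E. J. van Leeuwen and A. Wiese (2018). Quasi-polynomial time approximation schemes for packing and covering problems in planar graphs. arXiv:1807.07626.

Spoerhase, J. (2010). An optimal algorithm for the indirect covering subtree problem. arXiv:1002.0580.

Tamir, A. (1998). Fully polynomial approximation schemes for locating a tree-shaped facility: a generalization of the knapsack problem. *Discrete Applied Mathematics* **87**, 229–243.
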